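# On the Stopping Rule and the Estimation Rate of the Iterative Bayesian Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative Bayesian update (IBU) estimates a distribution from locally privatized reports. Its limit, the maximum likelihood estimate (MLE), is consistent under the usual mechanisms, and experiments find IBU much more accurate than matrix inversion (INV) under metric privacy. The algorithm that is actually run, however, stops when the log-likelihood gains less than a threshold $\delta$. We show that this rule changes the rate of convergence in the number $n$ of users.

We fix a finite alphabet, a private mechanism that satisfies identification, a full-support starting point, and $\delta$. If some symbol has probability zero, the error has exact order $n^{-1/3}$, with an explicit deterministic limit, whereas INV and the MLE have error $O(n^{-1/2})$. In the worst case over distributions, the exponent is still $1/3$ under $k$-RR and basic RAPPOR. Under the linear geometric and taxicab mechanisms, on grids with at least three points per side, it is at most $1/(3+\alpha)$ and $1/(2+2(1+\alpha)^2)$ respectively, where $\alpha\in(0,1)$ is the decay factor of the noise. For alphabets of three symbols we determine the exponent exactly, and show that under the geometric mechanism it can be arbitrarily close to zero. Finally, order $\sqrt n\log n$ iterations restore the rate $n^{-1/2}$, and this order is necessary for the geometric and taxicab mechanisms above.

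## 1 Introduction

In the local privacy model, each user randomizes a sensitive value before releasing it, and a curator estimates the distribution of the original values from the reports. The randomization usually satisfies local differential privacy (LDP) [6] or metric privacy [7]. Two generic estimators are in common use: matrix inversion (INV) [4] and the iterative Bayesian update (IBU) [2], [3]. The latter is the EM algorithm for the weights of a mixture.

ElSalamouny and Palamidessi [1] compare the two. They prove that IBU is consistent under the standard mechanisms. Their experiments find the estimators comparable under LDP mechanisms, and IBU far better under metric privacy mechanisms. They explain this by lower bounds on the mean squared error of INV, which have the form of a large constant divided by $n$.

Their consistency theorem concerns the *ideal* IBU, which iterates forever. Their experiments concern the *IBU algorithm* [1, Algorithm 1], which stops when one iteration increases the log-likelihood by less than $\delta$. The log-likelihood is a sum of $n$ terms, so a fixed $\delta$ is a very strict requirement when $n$ is large. The experiments also show little sensitivity to $\delta$ [1, Section 8.6]. One may therefore hope to strengthen these results to a guarantee that the algorithm is asymptotically as accurate as the MLE, or at least as accurate as INV.

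We prove that no such guarantee holds, and we measure the loss. Let $\mathcal R_n$ be the worst-case expected error of the IBU algorithm with fixed $\delta$. We say that its *exponent* is at most $r$ if $\mathcal R_n\ge n^{-r-o(1)}$, and equals $r$ if $\mathcal R_n=n^{-r+o(1)}$. INV and the MLE have exponent $1/2$. Table 1 gives our results for the IBU algorithm.

**Table 1.** Worst-case exponent of the IBU algorithm.

| mechanism | alphabet | exponent |
|---|---|---|
| $k$-RR, basic RAPPOR | finite, at least 2 symbols | $=1/3$ |
| linear geometric | range of at least 3 integers | $\le 1/(3+\alpha)$ |
| taxicab | grid of size at least $3\times3$ | $\le 1/(2+2(1+\alpha)^2)$ |
| linear geometric | $\{0,1,D\}$ | $=1\big/\big(2+\frac{1-\alpha^D}{1-\alpha}\big)$ |

Take the geometric noise used for ages in [1], with $\alpha=e^{-0.05}$. The exponent is below $0.26$ on $\{0,\dots,99\}$, and below $0.045$ on $\{0,1,99\}$. For the taxicab mechanism used in [1] to obtain $1.0$-geo-indistinguishability in Manhattan, it is below $0.13$. Thus metric privacy mechanisms, which cost INV a constant factor, cost the IBU algorithm in the exponent.

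These statements are asymptotic in $n$ for a fixed mechanism. They do not contradict the experiments of [1], where the constant of INV is very large. They show that the observed advantage cannot persist for all distributions as $n$ grows, unless the stopping rule is changed.

### 1.1 Contributions

All results assume a fixed regular mechanism (Definition 1) and a fixed full-support starting point.

- For fixed $\delta$ and every distribution with a zero entry, we find the exact asymptotics of the stopping time and of the error (Theorem 2).
- We define *traps*, on which the algorithm stops prematurely, and derive worst-case lower bounds from them (Theorem 3). We construct traps for the geometric and taxicab mechanisms.
- For fixed $\delta$, we prove that the algorithm is uniformly consistent at a polynomial rate (Theorem 4). We find the exact exponent for three symbols (Theorem 5), for $k$-RR, and for basic RAPPOR.
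- We show that $\sqrt n\log n$ iterations give error $O(n^{-1/2})$ (Corollary 1), and that this order is necessary whenever there is a trap.

### 1.2 Structure of the paper

Sections 2 and 3 cover earlier work and notation, and Section 4 explains how the results fit together. Section 5 bounds the trajectory of IBU. Section 6 treats a fixed distribution and Section 7 the worst case. Section 8 applies the results to particular mechanisms, and Section 9 concludes. The proofs are in the appendices.

## 2 Related work

IBU was introduced in [2], and its convergence to an MLE is treated in [3]. The closest work to ours is [1]. Pinzón et al. [5] note the lack of a theory for the number of iterations and the stopping condition of IBU. They avoid the issue for $k$-RR through a closed form of the MLE.

It is well known that a small gain in likelihood does not certify the convergence of EM. Lindsay [12] discusses this and gives a test based on the gradient. Seidel, Mosler and Alker [13] show by simulation that the stopping strategy affects likelihood ratio tests. We are not aware of earlier work that determines the statistical rate of the stopped estimator in our setting.

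An inequality of Csiszár and Tusnády [8], which we use, bounds the likelihood gap by $O(1/t)$ after $t$ iterations; see also [9]. In our setting, this guarantees error $O(n^{-1/2})$ after $O(n)$ iterations. Azizian et al. [10] prove local $O(1/t)$ rates for entropic mirror descent near a fixed boundary solution, with exact asymptotics in a one-dimensional example. We need a bound that is uniform over the simplex, and exact asymptotics in any dimension under sampling noise. Dwivedi et al. [11] prove slow rates for EM when the Fisher information is singular. Here it is nonsingular, and the loss is due to the stopping rule alone.

Berthier [14] studies plateaus of multiplicative dynamics through logarithmic coordinates and complementarity conditions, and we share this viewpoint. His plateaus come from an initialization that tends to zero. Ours arise from any fixed starting point, including the uniform one. The Lyapunov function in the proof of Theorem 2 is the classical one for Lotka–Volterra systems [15].

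## 3 Preliminaries

### 3.1 The local privacy model

Let $\mathcal X$ be an alphabet of $k\ge2$ symbols, and let $\mathcal Z$ be a finite or countable set of outputs. A mechanism is a stochastic matrix $M=(M_{xz})$. The users' values are i.i.d. with distribution $\theta$, so the $n$ reports are i.i.d. with distribution $\theta M$. Their empirical distribution is $q$.

**Definition 1 (regular mechanism).** $M$ is *regular* if its entries are positive, $R=\sup_{x,x',z}M_{xz}/M_{x'z}$ is finite, and its rows are linearly independent.

On a finite alphabet, LDP and metric privacy both imply the first two conditions, once impossible outputs are removed. The third is equivalent to identification [1, Theorem 3]. The following mechanisms are regular [1, Section 5].

- **$k$-RR** reports the true symbol with probability $e^\varepsilon/(e^\varepsilon+k-1)$, and each other symbol with probability $1/(e^\varepsilon+k-1)$.
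- **Basic RAPPOR** [16] flips each bit of the indicator vector of $x$ independently with probability $1/(1+e^{\varepsilon/2})$.
- The **linear geometric mechanism** [17] on a finite $\mathcal X\subset\mathbb Z$ has $M_{xz}=\frac{1-\alpha}{1+\alpha}\alpha^{|z-x|}$. In the notation of [1], $\alpha=e^{-\lambda s}$. Its truncated version clamps $z$ to a range containing $\mathcal X$.
- The **taxicab mechanism** [1] on a finite grid applies a linear geometric mechanism independently to each of the two coordinates.

Our results hold for both the truncated and the non-truncated versions.

### 3.2 The IBU algorithm

Let $\ell(\phi)=\sum_zq_z\log(\phi M)_z$, so that the log-likelihood is $n\ell$. Let $g=\nabla\ell$. From a fixed full-support distribution $\theta^0$, IBU iterates
$$\theta^{t+1}_x=\theta^t_x\,g_x(\theta^t),\qquad g_x(\phi)=\sum_z\frac{q_zM_{xz}}{(\phi M)_z}\in[1/R,R].$$
Put $\Delta_t=\ell(\theta^{t+1})-\ell(\theta^t)\ge0$. The IBU algorithm returns $\theta^T$, where
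$$T=1+\min\{t\ge0:\Delta_t<\delta/n\}.$$
Its worst-case error is
$$\mathcal R_n=\sup_\theta\mathbf E\|\theta^T-\theta\|.$$
The norm is Euclidean. On a fixed alphabet, total variation and the earth mover's distance are equivalent to it, so they give the same rates.

Unless stated otherwise, $\delta>0$ is fixed. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $M$, $\theta^0$ and a fixed $\delta$.

### 3.3 The information matrix and INV

Define
$$H(\theta)_{xx'}=\sum_z\frac{M_{xz}M_{x'z}}{(\theta M)_z},\qquad \Sigma(\theta)=H(\theta)^{-1},\qquad \sigma^2=Rk\max_\theta\operatorname{tr}\Sigma(\theta).$$
The matrix $H$ is positive definite and continuous on the closed simplex. It satisfies $H\theta=\mathbf 1$ and $H_{xx}\le R$. For a partition $\mathcal X=A\cup B$, block inversion gives
$$(\Sigma_{BB})^{-1}=H_{BB}-H_{BA}H_{AA}^{-1}H_{AB}.\tag{1}$$
If $H$ is the Gram matrix of functions $f_x$, then (1) is the Gram matrix of the residuals of $(f_x)_{x\in B}$ after projection on the span of $(f_x)_{x\in A}$.

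When $M$ is square, INV computes $w=qM^{-1}$. In this case $\Sigma=(M^{-1})^{\top}\operatorname{diag}(\theta M)M^{-1}$, so
$$\mathbf E\|w-\theta\|^2=(\operatorname{tr}\Sigma-\|\theta\|^2)/n.$$
Thus $\sigma$ measures the constant in the error of INV. Projecting $w$ on the simplex does not increase the error, and clipping followed by normalization at most doubles the $\ell_1$ error. Both variants of INV therefore have worst-case error $O(n^{-1/2})$.

### 3.4 The sampling error

We measure the sampling error by the operator norm
$$\xi=\|\hat H-H(\theta)\|,\qquad\hat H=-\nabla^2\ell(\theta).$$
Each entry of $\hat H$ is an average of $n$ i.i.d. variables in $[0,R^2]$, and $\mathbf E\hat H=H$. By Hoeffding's inequality, uniformly in $\theta$,
$$\Pr[\xi>u]\le Ce^{-cnu^2},\qquad \mathbf E\,\xi\le C/\sqrt n.\tag{2}$$
We let $\xi_0$ be half the minimum over $\theta$ of the smallest eigenvalue of $H(\theta)$.

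## 4 Roadmap of the main theoretical results

The gain $\Delta_t$ is of the order of $\sum_x\theta^t_x(g_x(\theta^t)-1)^2$. The stopping rule therefore sees the gradient at $x$ only in proportion to the current weight $\theta^t_x$, and everything depends on how small the weights become. Lemma 1 and Theorem 1 provide this information.

For a *fixed* distribution with a zero entry, the dominant terms have weight and gradient of order $1/t$. The gain is then of order $t^{-3}$, which leads to Theorem 2.

In the *worst case*, a symbol of true probability $\eta$ can be driven down to a weight near $\eta^\Gamma$, with $\Gamma>1$, before it starts to recover. The gain then falls to about $\eta^{2+\Gamma}$ while the error is still $\eta$. Theorem 3 proves that this happens, and Theorems 4 and 5 limit how large $\Gamma$ can be.

## 5 The trajectory of IBU

Write $y^t_x=-\log\theta^t_x$. The following identity links these logarithms to the accumulated error.

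**Lemma 1.** *Let $M$ be regular and $\xi\le\xi_0$. Then for every $t$,*
$$\Sigma(\theta)\,y^t=\sum_{s<t}(\theta^s-\theta)+O(1+t\xi).$$

It suggests using the quadratic form $\Sigma$, in logarithmic coordinates, as a Lyapunov function. This gives bounds whose constants do not depend on $\theta$.

**Theorem 1 (uniform bounds).** *Let $M$ be regular, $\xi\le\xi_0$ and $N\ge2$. Then:*

*(i) $\|\theta^N-\theta\|\le C\big(\frac{\log N}{N}+\xi\big)$.*

*(ii) $y^t_x\le(1+\sigma)\log N+C(1+N\xi)$ for all $x$ and all $t\le N$.*

**Corollary 1.** *Let $M$ be regular and $n\ge2$. Any stopping rule that performs at least $\sqrt n\log n$ iterations has worst-case expected error $O(n^{-1/2})$. The same bound holds for the MLE.*

## 6 The error at a fixed distribution

Let $S$ be the support of $\theta$, and let $\bar S=\mathcal X\setminus S$. When $\bar S\neq\emptyset$, consider the quadratic program
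$$\kappa=\min\{\langle\gamma,\Sigma(\theta)\gamma\rangle:\ \gamma_x=0\text{ on }S,\ \ \gamma_x\ge1\text{ on }\bar S\}.$$
Let $\gamma^*$ be its unique minimizer, and put $v^*=\Sigma(\theta)\gamma^*$. The optimality conditions are
$$v^*_x\ge0\quad\text{and}\quad v^*_x(\gamma^*_x-1)=0\qquad(x\in\bar S).\tag{3}$$
They imply $\sum_{x\in\bar S}v^*_x=\kappa>0$.

**Theorem 2 (cube-root law).** *Let $M$ be regular, and fix $\theta$ and $\delta$. If $\theta$ has a zero entry, then almost surely, as $n\to\infty$,*
$$\frac{T}{(\kappa n/\delta)^{1/3}}\to1\qquad\text{and}\qquad\Big(\frac{\kappa n}{\delta}\Big)^{1/3}(\theta^T-\theta)\to v^*.$$
*If $\theta$ has full support, then $\mathbf E\|\theta^T-\theta\|=O(n^{-1/2})$, with a constant that depends on $\theta$.*

So the algorithm gives mass $(1+o(1))(\kappa^2\delta/n)^{1/3}$ to symbols that never occur. This bias dominates the sampling error, and its leading term does not depend on $\theta^0$. By Fatou's lemma, every regular mechanism satisfies, for large $n$,
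$$\mathcal R_n\ge c\,n^{-1/3}.\tag{4}$$

## 7 The worst-case error

### 7.1 Traps

**Definition 2 (trap).** A *trap of depth* $\Gamma>1$ consists of a distribution $\vartheta$, a partition $\mathcal X=A\cup B$ with $B\ne\emptyset$, and a vector $\gamma$ such that, with $\Sigma=\Sigma(\vartheta)$:

1. $\gamma_x=0$ on the support of $\vartheta$, $\ \gamma_x\in[0,1]$ on $A$, and $\gamma_x\ge\Gamma$ on $B$;
2. $(\Sigma\gamma)_x=0$ on $B$;
3. $(\Sigma_{BB})^{-1}$ has nonnegative entries.

Suppose that $\theta$ is close to $\vartheta$, and gives probability about $\eta^{\gamma_x}$ to each $x\in A$ and $\eta$ to each $x\in B$. IBU lowers the weights in $A$ to their correct values. By Lemma 1, it thereby drags the weights in $B$ down to about $\eta^{\Gamma}$ or less, far below their correct values.

**Theorem 3 (lower bounds).** *Let $M$ be regular with a trap of depth $\Gamma$.*

*(i) For fixed $\delta$, we have $\mathcal R_n\ge n^{-1/(2+\Gamma)-o(1)}$. More generally, if the threshold satisfies $\delta_n\ge n^{-\nu}$ for large $n$, with $0<\nu<\Gamma/2$, then*
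$$\mathcal R_n\ge n^{-(1+\nu)/(2+\Gamma)-o(1)}.$$

*(ii) If $t_n=o(\sqrt n\log n)$, then $\sqrt n\,\sup_\theta\mathbf E\|\theta^{t_n}-\theta\|\to\infty$.*

The hard distributions depend on $n$, as they must by Theorem 2. Part (ii) shows that the number of iterations in Corollary 1 has the optimal order for these mechanisms, including the logarithm.

### 7.2 A general upper bound

**Theorem 4 (uniform consistency).** *For regular $M$ and fixed $\delta$, we have $\mathcal R_n\le n^{-1/(3+\sigma)+o(1)}$.*

The quantity $\sigma$ is a constant factor for INV, but here it appears in the exponent. Proposition 2 will show that the order $1/\sigma$ of this exponent cannot be improved in general.

### 7.3 Alphabets of three symbols

For a symbol $o$, put $K^o_{xx'}=\sum_zM_{xz}M_{x'z}/M_{oz}-1$. When $k=3$, define
$$\Gamma(M)=\max\Big\{1,\ \max_{(o,x,x')}\frac{K^o_{xx'}}{K^o_{xx}}\Big\},$$
where $(o,x,x')$ ranges over the six orderings of $\mathcal X$.

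**Theorem 5 (exact exponent).** *For every regular mechanism with $k=3$ and every fixed $\delta$,*
$$\mathcal R_n=n^{-1/(2+\Gamma(M))+o(1)}.$$

## 8 Rates for particular mechanisms

### 8.1 $k$-RR and basic RAPPOR

For the two LDP mechanisms, the bound (4) has the right exponent.

**Proposition 1.** *Under $k$-RR and basic RAPPOR, with $\varepsilon>0$ and $\delta$ fixed, $\mathcal R_n=n^{-1/3+o(1)}$. Under $k$-RR, if $\theta$ has $j\ge1$ zero entries, the constant of Theorem 2 is*
$$\kappa=\frac{j\,(e^\varepsilon+k-1-j)}{(e^\varepsilon-1)^2}.$$

### 8.2 Linear geometric mechanisms

**Proposition 2.** *Let $M$ be a linear geometric mechanism on a finite $\mathcal X\subset\mathbb Z$ whose three smallest elements are $0<1<D$. Put $\Gamma_D=(1-\alpha^D)/(1-\alpha)$.*

*(i) $M$ has a trap of depth $\Gamma_D$.*

*(ii) If $\mathcal X=\{0,1,D\}$, then $\Gamma(M)=\Gamma_D$.*

*(iii) If moreover $\alpha\ge1/2$ and $D$ is the least integer with $\alpha^{D-1}\le1/2$, then $\sigma\le C_0\Gamma_D$ for an absolute constant $C_0$.*

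A range of integers has $D=2$ and depth $1+\alpha$. On $\{0,1,D\}$, the depth is unbounded as $\alpha\to1$ and $D\to\infty$. By Theorem 3, for any $\nu>0$ there are therefore geometric mechanisms whose exponent is arbitrarily close to zero even with $\delta_n=n^{-\nu}$. No polynomially small threshold repairs the algorithm for all mechanisms.

On this alphabet, INV still has error $O(n^{-1/2})$. It is applied after merging the reports into the classes $z\le0$, $0<z<D$ and $z\ge D$, which gives an invertible matrix (Appendix D).

### 8.3 The taxicab mechanism

**Proposition 3.** *A taxicab mechanism on a product of two integer ranges, each with at least three elements, has a trap of depth $2(1+\alpha)^2$.*

The exponent is thus below $1/4$ at every privacy level, and our bound on it tends to $1/10$ as $\alpha\to1$.

## 9 Conclusion and future work

With a fixed likelihood threshold, the IBU algorithm is consistent under every regular mechanism, but it never attains the worst-case rate of INV or the MLE. The loss is larger under the geometric and taxicab mechanisms than under $k$-RR and RAPPOR. Requiring at least $\sqrt n\log n$ iterations removes it.

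For the geometric mechanism on more than three symbols, and for the taxicab mechanism, our upper and lower bounds do not match. We leave open whether $1/(3+\alpha)$ is the exact exponent on every range of at least three integers. It would also be useful to find the sample sizes at which INV overtakes the algorithm on large alphabets.

## Appendix A: Proofs of Section 5

In all appendices, $\hat\theta$ is the MLE, and
$$e^t=\theta^t-\theta,\qquad h^t=g(\theta^t)-\mathbf 1,\qquad V_t=\sum_x\theta^t_x(h^t_x)^2.$$

**Lemma 2.** *Let $M$ be regular and $\xi\le\xi_0$. Then $cI\preceq-\nabla^2\ell\preceq CI$ on the simplex, and the following hold.*

*(a) Both $h^t$ and $\log g(\theta^t)$ equal $-He^t+O(\|e^t\|^2+\xi)$.*

*(b) $\|\hat\theta-\theta\|\le C\xi$ and $\|e^t\|\le C(\|h^t\|+\xi)$. Also $\|e^t\|\le C(\|e^s\|+\xi)$ for $s\le t$.*

*(c) $cV_t\le\Delta_t\le V_t$, and $\Delta_t\ge V_t-C\|\theta^{t+1}-\theta^t\|^2$.*

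*(d) For every $s$, $\ \sum_{t\ge s}(\ell(\hat\theta)-\ell(\theta^t))\le \mathrm{KL}(\hat\theta\|\theta^s)\le C$. Consequently $\sum_t\|\theta^t-\hat\theta\|^2\le C$ and $\hat\theta_x\,y^t_x\le C$.*

*Proof.* We have $-\nabla^2\ell(\phi)=\sum_zq_zM_{*z}M_{*z}^\top/(\phi M)_z^2$, where $M_{*z}$ is the $z$-th column of $M$. This matrix lies between $R^{-2}\hat H$ and $R^2\hat H$, which gives the first claim. The third derivatives of $\ell$ are bounded by $2R^3$. Since $g(\theta)=\hat H\theta$ and $H\theta=\mathbf 1$, we have $\|g(\theta)-\mathbf 1\|\le\xi$.

(a) Expand $g$ at $\theta$, and use $g_x\in[1/R,R]$ to expand the logarithm.

(c) Since $\langle g(\theta^t),\theta^{t+1}-\theta^t\rangle=V_t$, the Hessian bounds give $V_t-C\|\theta^{t+1}-\theta^t\|^2\le\Delta_t\le V_t$. Write $g_x=g_x(\theta^t)$. By Jensen's inequality and $\sum_x\theta^t_xg_x=1$,
$$\Delta_t=\sum_zq_z\log\sum_x\frac{\theta^t_xM_{xz}}{(\theta^tM)_z}g_x\ \ge\ \sum_x\theta^t_x(g_x\log g_x-g_x+1)\ \ge\ \frac{V_t}{2R}.$$

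(b) Strong concavity gives $c\|e^t\|\le\|g(\theta^t)-g(\theta)\|\le\|h^t\|+\xi$. For a distribution $\phi=\theta+d$ we have $\langle\mathbf 1,d\rangle=0$, so
$$c\|d\|^2-\xi\|d\|\le\ell(\theta)-\ell(\phi)\le C\|d\|^2+\xi\|d\|.$$
The other two claims follow from $\ell(\hat\theta)\ge\ell(\theta)$ and $\ell(\theta^t)\ge\ell(\theta^s)$.

(d) We follow [8]. Optimality gives $\hat\theta_xg_x(\hat\theta)=\hat\theta_x$. Hence the joint distributions $q_z\hat\theta_xM_{xz}/(\hat\theta M)_z$ and $q_z\theta^t_xM_{xz}/(\theta^tM)_z$ have marginals $\hat\theta$ and $\theta^{t+1}$ on $\mathcal X$. Marginalization does not increase the divergence, so
$$\mathrm{KL}(\hat\theta\|\theta^{t+1})\le \mathrm{KL}(\hat\theta\|\theta^t)-(\ell(\hat\theta)-\ell(\theta^t)).$$
Sum over $t$, and note that $\mathrm{KL}(\hat\theta\|\theta^0)\le\max_xy^0_x$. The consequences follow from $\ell(\hat\theta)-\ell(\phi)\ge c\|\phi-\hat\theta\|^2$ and $\langle\hat\theta,y^t\rangle\le \mathrm{KL}(\hat\theta\|\theta^t)+\log k$. ∎

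**Proof of Lemma 1.** By Lemma 2(a), $y^{s+1}-y^s=He^s+O(\|e^s\|^2+\xi)$. By (b) and (d), $\sum_{s<t}\|e^s\|^2\le C(1+t\xi)$. Sum over $s<t$ and multiply by $\Sigma$. ∎

**Proof of Theorem 1.** Put
$$\phi=\hat\theta+\mathbf 1/N,\qquad u^t=\log\theta^t-\log\phi,\qquad d^t=\theta^t-\phi,\qquad J_t=\langle u^t,d^t\rangle\ge0.$$
By Lemma 2, we have $u^{t+1}=u^t-Hd^t+r^t$, where
$$\sum_{t<N}\|r^t\|\le C(1+N\xi),\qquad\sum_{t<N}\|d^t\|^2\le C.$$
Write $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$, and likewise for $H$. Since $\Sigma H=I$,
$$\|u^t-Hd^t\|_\Sigma^2=\|u^t\|_\Sigma^2-2J_t+\|d^t\|_H^2.\tag{5}$$
As $J_t\ge0$, induction on $t$ gives
$$\|u^t\|_\Sigma\le\Big(\|u^0\|_\Sigma^2+\sum_{s<t}\|d^s\|_H^2\Big)^{1/2}+\sum_{s<t}\|r^s\|_\Sigma.$$
Since $1/N\le\phi_x\le2$, we have $u^0=a\log N+O(1)$ for some $a\in[0,1]^k$. Moreover $\|a\|_\Sigma^2\le k\operatorname{tr}\Sigma$, and $|u_x|\le\sqrt{H_{xx}}\,\|u\|_\Sigma\le\sqrt R\,\|u\|_\Sigma$ for every vector $u$. Hence
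$$|u^t_x|\le\sigma\log N+C(1+N\xi)\qquad(t\le N).$$
As $y^t_x=-\log\phi_x-u^t_x$, this proves (ii).

For (i), let $\Lambda=\log N+N\xi$. By (5) and the bound on $u^{t+1}$, for $t<N$,
$$\|u^{t+1}\|_\Sigma^2\le\|u^t\|_\Sigma^2-2J_t+\|d^t\|_H^2+C\Lambda\|r^t\|.$$
Summing gives $\sum_{t<N}J_t\le C\Lambda^2$, so $J_s\le C\Lambda^2/N$ for some $s<N$. Using $\hat\theta\le\phi$ and $-\langle\theta^s,u^s\rangle\le\sum_x(\phi_x-\theta^s_x)=k/N$, we obtain
$$\mathrm{KL}(\hat\theta\|\theta^s)\le-\langle\hat\theta,u^s\rangle=J_s-\langle\theta^s,u^s\rangle+\frac{\langle\mathbf 1,u^s\rangle}{N}\le\frac{C\Lambda^2}{N}.$$
By Lemma 2(d) and the monotonicity of $\ell(\theta^t)$, every $t\ge2N$ satisfies $\ell(\hat\theta)-\ell(\theta^t)\le C\Lambda^2/N^2$. Thus $\|e^t\|\le C\Lambda/N$. Applying this with $\lfloor N/2\rfloor$ in place of $N$ proves (i) for $N\ge4$. The cases $N=2,3$ are trivial. ∎

**Proof of Corollary 1.** After enlarging $C$, Theorem 1(i) and the bound $\|\hat\theta-\theta\|\le C\xi$ also hold when $\xi>\xi_0$. Both errors are therefore at most $C(n^{-1/2}+\xi)$, and (2) applies. ∎

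## Appendix B: Proofs of Section 6

**Proof of Theorem 2.** In this proof the constants may depend on $\theta$.

Suppose first that $\theta$ has full support. If $\xi$ is below a suitable constant, Lemma 2(b),(d) give $\theta^t_x\ge c$ for all $t$ and $x$. Then $\|h^{T-1}\|^2\le C\delta/n$ by (c), and $\|e^T\|\le C(n^{-1/2}+\xi)$ by (b). This last bound is trivial for larger $\xi$, and (2) proves the claim.

Now let $\bar S\ne\emptyset$. By (2) and the Borel–Cantelli lemma, almost surely $\xi\le n^{-0.45}$ for all large $n$. We consider times $2\le t\le N=\lfloor n^{0.4}\rfloor$. Then $t\xi\le1$, so Theorem 1 and Lemma 2(a) give $\|e^t\|,\|h^t\|\le C(\log t)/t$.

*Step 1: the gradient on $S$.* On the segment from $\theta^t$ to $\theta^{t+1}$, we have $-\nabla^2\ell=H+O((\log t)/t)$. Since $\theta^{t+1}-\theta^t=\operatorname{diag}(\theta+e^t)h^t$,
$$h^{t+1}_S=\big(I-H_{SS}\operatorname{diag}(\theta_S)\big)h^t_S+O(t^{-2}\log^2t).$$
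The matrix $H_{SS}\operatorname{diag}(\theta_S)$ is stochastic, and it is similar to a positive definite matrix. Its eigenvalues therefore lie in $(0,1]$, so the recursion has spectral radius below one. It follows that
$$\|h^t_S\|\le Ct^{-2}\log^2t,\qquad\|\theta^{t+1}-\theta^t\|\le Ct^{-2}\log^2t.\tag{6}$$

*Step 2: a Lyapunov function.* Put $v^t=te^t$ and $\epsilon_t=t^{-2}\log^2t+\xi$. By Lemma 2(a) and (6),
$$th^t=-Hv^t+O(t\epsilon_t),\qquad(Hv^t)_S=O(t\epsilon_t).\tag{7}$$
For $x\in\bar S$ we have $v^t_x>0$ and $v^{t+1}_x/v^t_x=(1+1/t)(1+h^t_x)$. So both $v^{t+1}_x/v^t_x-1$ and $\log(v^{t+1}_x/v^t_x)$ equal $(1-(Hv^t)_x)/t+O(\epsilon_t)$. With the convention $0\log0=0$, define
$$F(v)=\sum_{x\in\bar S}\Big(v_x-v^*_x+v^*_x\log\frac{v^*_x}{v_x}\Big)\ge0.$$
Then
$$F(v^{t+1})-F(v^t)=\frac1t\sum_{x\in\bar S}(v^t_x-v^*_x)\big(1-(Hv^t)_x\big)+O(\epsilon_t\log t).$$
Write $1-(Hv^t)_x=(1-\gamma^*_x)-(H(v^t-v^*))_x$. By (3), the first part contributes $t^{-1}\sum_{\bar S}v^t_x(1-\gamma^*_x)\le0$. In the second part we may extend the sum to all of $\mathcal X$ within the error term, by (7) and $\gamma^*_S=0$. Therefore
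$$F(v^{t+1})\le F(v^t)-\frac ct\|v^t-v^*\|^2+C\epsilon_t\log t.\tag{8}$$

*Step 3: convergence.* Uniformly in $s\ge2$, we have $\sum_{t=s}^N\epsilon_t\log t\le Cs^{-1}\log^3s+o(1)$ as $n\to\infty$. Also $F(v^2)\le C$. Summing (8) gives $\sum_{2\le t<N}\|v^t-v^*\|^2/t\le C$.

Take any times $t_n\to\infty$ with $t_n\le N$. By the last bound, there are $s_n\in[\sqrt{t_n},t_n)$ with $v^{s_n}\to v^*$, and hence $F(v^{s_n})\to0$. Summing (8) from $s_n$ gives $F(v^{t_n})\to0$, so $v^{t_n}_{\bar S}\to v^*_{\bar S}$. By (7), $(H(v^{t_n}-v^*))_S\to0$. Since $H_{SS}$ is invertible, $v^{t_n}\to v^*$, and then $t_nh^{t_n}\to-\gamma^*$. By Lemma 2(c), (6) and (3),
$$t_n^3\Delta_{t_n}=\sum_{x\in\bar S}v^{t_n}_x(t_nh^{t_n}_x)^2+o(1)\ \to\ \sum_{x\in\bar S}v^*_x(\gamma^*_x)^2=\kappa.\tag{9}$$

*Step 4: the stopping time.* For fixed $t$ we have $\theta^t_x\ge R^{-t}\theta^0_x$. As $\bar S\ne\emptyset$, the error $\|e^t\|$ stays bounded away from zero as $n\to\infty$. So does $\Delta_t$, by Lemma 2(b),(c). Hence $T\to\infty$.

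Let $t^*=(\kappa n/\delta)^{1/3}$. Applying (9) at $\lceil(1+\epsilon)t^*\rceil$, for each $\epsilon>0$, gives $\limsup T/t^*\le1$. Applying it at $T-1$ gives $\liminf T/t^*\ge1$. Finally, Step 3 with $t_n=T$ gives $Te^T\to v^*$. ∎

## Appendix C: Proofs of Section 7

We call a sequence of triples $(\theta,q,N)$ *admissible with limit* $\vartheta$ if $N\to\infty$, $\theta\to\vartheta$ and $N\xi=o(\log N)$. Along such a sequence, $a\lesssim b$ means $a\le b+o(\log N)$, componentwise and uniformly over the times considered. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

Theorem 1(ii) gives $\|y^t\|=O(\log N)$ for $t\le N$, so we may replace $\Sigma(\theta)$ by $\Sigma=\Sigma(\vartheta)$ in Lemma 1. Together with Theorem 1(i), this gives
$$\Sigma y^t\approx\sum_{s<t}e^s,\qquad\|e^t\|\le\frac{C\log N}{t}\qquad(1\le t\le N).\tag{10}$$

**Lemma 3.** *Consider a trap of depth $\Gamma$, and fix $p\in(1/\Gamma,1)$. Let $N\to\infty$, and let $\eta$ satisfy $1\le N\eta=o(\log N)$. Let $\theta$ be the normalization of the vector with entries*
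$$\vartheta_x+\frac{N^{-p\gamma_x}}{\log N}\quad(x\in A),\qquad\qquad\eta\quad(x\in B).$$
*If $\xi=o(\eta)$, then for large $N$,*
$$\min_{t\le N}\|e^t\|\ge c\eta\qquad\text{and}\qquad\min_{t<N}\Delta_t\le N^{-2-p\Gamma+o(1)}.$$

*Proof.* The normalizing factor tends to one, and the sequence is admissible with limit $\vartheta$. Consider times $N/2\le t\le N$.

For $x\in A$ we have $\theta_x\ge N^{-p}/(2\log N)$. Since $p<1$, (10) gives $\theta^t_x/\theta_x\to1$, and hence $y^t_A\approx p\gamma_A\log N$. For $x\in B$ we have $\sum_{s<t}e^s_x\ge-N\eta\gtrsim0$. By (10) and condition 2 of Definition 2,
$$\Sigma_{BB}\,(y^t_B-p\gamma_B\log N)\approx(\Sigma y^t)_B\gtrsim0.$$
By condition 3, we may multiply this inequality by $(\Sigma_{BB})^{-1}$. Thus
$$\theta^t_x\le N^{-p\Gamma+o(1)}\qquad(x\in B).\tag{11}$$
Since $p\Gamma>1$, this is $o(\eta)$. So $\|e^N\|\ge\eta/2$, and Lemma 2(b) gives the first claim.

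For the second claim, put $G_t=\ell(\theta^N)-\ell(\theta^t)$ and $d=\theta^N-\theta^t$. By strong concavity,
$$G_t\le\langle h^t,d\rangle-c\|d\|^2\le C\|h^t_A\|^2+\|h^t_B\|\,\|d_B\|.$$
By Lemma 2(c) and the lower bound on the weights in $A$, the first term is at most $\Delta_t/\mu$, where $\mu=cN^{-p}/\log N$. By (11) and $\|h^t\|\le C(\log N)/N$, the second is at most some $\omega=N^{-1-p\Gamma+o(1)}$ that does not depend on $t$. Since $G_{t+1}=G_t-\Delta_t$,
$$G_{t+1}-\omega\le(1-\mu)(G_t-\omega).$$
As $G_t\le\log R$, we get
$$G_{\lceil3N/4\rceil}\le\omega+Ce^{-\mu N/5}\le N^{-1-p\Gamma+o(1)}.$$
The left side is the sum of the last $\lfloor N/4\rfloor$ gains before time $N$. The smallest of them satisfies the claim. ∎

**Proof of Theorem 3.** In both parts we choose $\eta$ with $\sqrt n\,\eta\to\infty$. By (2), with probability tending to one we then have $\xi\le(\eta/\sqrt n)^{1/2}=o(\eta)$, so Lemma 3 applies.

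(i) Take any $r$ with $(1+\nu)/(2+\Gamma)<r<1/2$. Choose $p\in(1/\Gamma,1)$ with $r(2+p\Gamma)>1+\nu$, and let $N=\lceil n^r\rceil$ and $\eta=1/N$. For large $n$, some $t<N$ has $\Delta_t<n^{-1-\nu}\le\delta_n/n$. Hence $T\le N$ and $\|e^T\|\ge cn^{-r}$. As $r$ was arbitrary, the general bound follows. For fixed $\delta$, let $\nu\to0$.

(ii) Let $N=\max\{t_n,\lceil\sqrt n\rceil\}$ and $\eta=\big(\log N/(N\sqrt n)\big)^{1/2}$. Since $\sqrt n\le N=o(\sqrt n\log N)$, we have $1\le N\eta=o(\log N)$ and $\sqrt n\,\eta\to\infty$. Lemma 3 gives $\|e^{t_n}\|\ge c\eta$. ∎

**Lemma 4.** *Let $\Gamma\ge1$. Suppose that along every admissible sequence, $y^t_x\lesssim\Gamma\log N$ for all $x$ and all $t\le N$. Then $\mathcal R_n\le n^{-1/(2+\Gamma)+o(1)}$ for fixed $\delta$.*

*Proof.* By (2), the event $\xi>n^{-2/5}$ contributes $o(1/n)$ to $\mathcal R_n$. If the conclusion fails, there are therefore $\epsilon>0$ and instances with $n\to\infty$ such that
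$$\xi\le n^{-2/5},\qquad\|e^T\|\ge n^{-1/(2+\Gamma)+\epsilon}.$$
By compactness we may assume that $\theta$ converges.

Put $\eta=\|e^{T-1}\|$. Lemma 2(b) gives $\eta\ge cn^{-1/(2+\Gamma)+\epsilon}$. Hence $\xi=o(\eta)$ and $\|h^{T-1}\|\ge c\eta$. Let $N=\lceil\eta^{-1}\log^2n\rceil$. Then $N\le n^{1/3}$ for large $n$, so the sequence is admissible. Also $T-1\le N$, since Theorem 1(i) would otherwise give $\eta=o(\eta)$. By Lemma 2(c) and the hypothesis,
$$\frac\delta n>\Delta_{T-1}\ge cN^{-\Gamma-o(1)}\eta^2\ge n^{-1+(2+\Gamma)\epsilon-o(1)},$$
which is a contradiction. ∎

**Proof of Theorem 4.** By Theorem 1(ii), Lemma 4 applies with $\Gamma=1+\sigma$. ∎

**Lemma 5.** *Consider an admissible sequence with limit $\vartheta$, and let $S$ be the support of $\vartheta$. For distinct $x,x'\in\bar S$, put $\rho_{xx'}=-\Sigma_{xx'}/\Sigma_{xx}$, and put $\rho_{xx}=0$. The following hold for all $x\in\mathcal X$ and all $t\le N$.*

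*(a) If the positive entries in each row of $\rho$ sum to at most $1$, and the matrix $(|\rho_{xx'}|)$ has spectral radius below $1$, then $y^t_x\lesssim\log N$. This includes the case $|\bar S|\le1$.*

*(b) If $|\bar S|=2$, $\Gamma\ge1$, and both off-diagonal entries of $\rho$ lie in $(0,\Gamma]$, then $y^t_x\lesssim\Gamma\log N$.*

*Proof.* For $x\in S$, Lemma 2(b),(d) give $y^t_x\approx0$. The time $t=0$ is trivial. For $x\in\bar S$ and $t\ge1$, put
$$m^t_x=\min\{\log(1/\theta_x),\ \log t\},\qquad u^t_x=y^t_x-m^t_x.$$
Note that $0\le m^t_x-m^s_x\le\log(t/s)$ for $s\le t$.

Call $x$ *starved* at time $t$ if $\theta^t_x<1/(t\log N)$. For large $N$, no symbol is starved at time $1$. The bound on $\|e^t\|$ in (10) has three consequences.

- Always $u^t_x\gtrsim0$, because $\theta^t_x\le\theta_x+C(\log N)/t$.
- If $x$ is not starved at $t$, then $u^t_x\approx0$. Indeed, $y^t_x\lesssim\log t$ and $\theta_x\le\theta^t_x(1+C\log^2N)$.
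- If $x$ is starved at $t$, then $\theta_x\le C(\log N)/t$. Hence $m^s_x\approx\log s$ for all $1\le s\le t$.

Suppose that $x$ is starved throughout $(s,t]$. Then $\sum_{j=s}^{t-1}e^j_x\le1+\sum_{j\le N}1/(j\log N)=O(1)$. By (10), $(\Sigma(y^t-y^s))_x\lesssim0$, that is,
$$y^t_x-y^s_x\lesssim\sum_{x'\in\bar S}\rho_{xx'}(y^t_{x'}-y^s_{x'}).\tag{12}$$
If $s$ is the last time before $t$ at which $x$ is not starved, then $y^s_x\approx\log s$. The left side of (12) is then $\approx u^t_x+\log(t/s)$.

(a) Let $U_x=\max_{1\le t\le N}|u^t_x|$. Since $u\gtrsim0$, we have $|u^t_{x'}-u^s_{x'}|\lesssim U_{x'}$. By the condition on the rows, the right side of (12) is $\lesssim\log(t/s)+\sum_{x'}|\rho_{xx'}|U_{x'}$. Combining the starved and the non-starved times gives $U\lesssim|\rho|U$. The matrix $(I-|\rho|)^{-1}$ is nonnegative, so $U\approx0$ and $y^t_x\lesssim\log N$.

(b) Let $\bar S=\{x,x'\}$. The bound holds for a symbol that is not starved. Suppose that $x$ is starved at $t$ and $x'$ is not. Use (12) with $s$ as above, together with $y^t_{x'}\approx m^t_{x'}$ and $y^s_{x'}\gtrsim m^s_{x'}$. This gives
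$$y^t_x\lesssim\log s+\Gamma\log(t/s)\le\Gamma\log N.$$
If both are starved at $t$, let $s$ be the last earlier time at which they are not both starved. Then $\Sigma_{\bar S\bar S}(y^t-y^s)_{\bar S}\lesssim0$. This $2\times2$ matrix is positive definite with negative off-diagonal entries, so its inverse is nonnegative. Hence $y^t_{\bar S}\lesssim y^s_{\bar S}$, and the previous cases apply at time $s$. ∎

**Proof of Theorem 5.** Let $\vartheta$ be the point mass at $o$, and let $\bar S=\{x,x'\}$. Row $o$ of $H(\vartheta)$ is $\mathbf 1$, so (1) gives $\Sigma_{\bar S\bar S}=(K^o_{\bar S\bar S})^{-1}$. Therefore
$$\rho_{x'x}=\frac{K^o_{xx'}}{K^o_{xx}},\qquad0\le\rho_{x'x}\,\rho_{xx'}<1.\tag{13}$$

If $\Gamma(M)=1$, the lower bound is (4). Otherwise take an ordering that attains $\Gamma(M)$. Then $B=\{x'\}$ and $(\gamma_o,\gamma_x,\gamma_{x'})=(0,1,\Gamma(M))$ form a trap, and Theorem 3 applies.

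For the upper bound, consider an admissible sequence. If its limit has at most one zero entry, Lemma 5(a) applies. Otherwise the limit is a point mass. If both ratios in (13) are at most $1$, Lemma 5(a) applies again, since the spectral radius is $(\rho_{x'x}\rho_{xx'})^{1/2}<1$. If one ratio exceeds $1$, both lie in $(0,\Gamma(M)]$, and Lemma 5(b) applies. Lemma 4 completes the proof. ∎

## Appendix D: Proofs of Section 8

**Proof of Proposition 1.** Let $\vartheta$ have support $S$, with $j=|\bar S|\ge1$. We claim that for both mechanisms
$$\Sigma_{\bar S\bar S}=a\,(I-b\mathbf 1\mathbf 1^\top)\qquad\text{for some }a>0\text{ and }0\le b<1/j.\tag{14}$$

For $k$-RR, take $b=1/(e^\varepsilon+k-1)$. Then $M^{-1}=(I-b\mathbf 1\mathbf 1^\top)/(b(e^\varepsilon-1))$, and $(\vartheta M)_x=b$ on $\bar S$. The formula for $\Sigma$ in Section 3.3 gives (14) with $a=1/(b(e^\varepsilon-1)^2)$.

For RAPPOR, let $P$ be the law of the randomized all-zero vector. Then $M_{xz}=P(z)f_x(z)$, where $f_x$ depends only on bit $x$, and the $f_x$ are i.i.d. with mean one under $P$. The matrix $H(\vartheta)$ is their Gram matrix for the measure $P/\sum_{x\in S}\vartheta_xf_x$. The density of this measure with respect to $P$ depends only on the bits in $S$. So the functions $f_x-1$, for $x\in\bar S$, have equal norms, and they are orthogonal to one another and to every function of the bits in $S$.

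After projection on the span of $(f_x)_{x\in S}$, the residual of such an $f_x$ is $f_x-1$ plus the residual of the constant $1$. By (1), $(\Sigma_{\bar S\bar S})^{-1}=d_1I+d_2\mathbf 1\mathbf 1^\top$ with $d_1>0$ and $d_2\ge0$. This gives (14) with $b=d_2/(d_1+jd_2)$.

By (14), the matrix $\rho$ is nonnegative, with row sums $(j-1)b/(1-b)<1$. Lemma 5(a), Lemma 4 and (4) give the exponent $1/3$. Finally, the indicator vector of $\bar S$ satisfies (3). Hence $\kappa=aj(1-bj)$, which is the stated value for $k$-RR. ∎

**Proof of Proposition 2.** Write $\mathbf E_x$ and $\Pr_x$ for the law of the report when the input is $x$.

(i) Let $\vartheta$ be the point mass at $0$. Put
$$A=\{0,1\},\qquad B=\mathcal X\setminus A,\qquad\gamma_x=\frac{1-\alpha^x}{1-\alpha}.$$
Condition 1 of Definition 2 holds with depth $\Gamma_D$. Let $f_x(z)=M_{xz}/M_{0z}=\alpha^{|z-x|-|z|}$, so that $H_{xx'}=\mathbf E_0[f_xf_{x'}]=\mathbf E_x[f_{x'}]$. We have $f_0=1$, while $f_1=\alpha$ for $z\le0$ and $f_1=1/\alpha$ for $z\ge1$. So $f_0$ and $f_1$ span the functions of the indicator $\chi$ of $\{z\le0\}$.

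Since $\Pr_x[z\le0]=\alpha^x/(1+\alpha)$, there are $c_0,c_1$ with $\gamma_x=\mathbf E_x[c_0f_0+c_1f_1]$ for all $x$. Thus $\gamma$ is a combination of the columns of $H$ indexed by $A$, which is condition 2.

By (1), the entries of $(\Sigma_{BB})^{-1}$ are $\mathbf E_0[\operatorname{Cov}_0(f_x,f_{x'}\mid\chi)]$. Each $f_x$ is nondecreasing in $z$, and two nondecreasing functions of a real random variable have nonnegative covariance. This is condition 3.

(ii) We examine the three choices of $o$.

For $o=0$, the relation $(\Sigma\gamma)_D=0$ and (13) give $K^0_{1D}/K^0_{11}=\Gamma_D$. The other ratio is below $1$ by (13).

For $o=1$, the number $K^1_{0D}$ is the covariance of the nonincreasing function $M_{0z}/M_{1z}$ and the nondecreasing function $M_{Dz}/M_{1z}$. So both ratios are nonpositive.

For $o=D$, let $j=D-1$. We have $M_{1z}/M_{Dz}\le\alpha^{-j}$, with equality for $z\le1$. The measure $z\mapsto M_{0z}-\alpha M_{1z}$ has mass $1-\alpha$ and is supported on $z\le0$. Hence
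$$K^D_{10}=\alpha K^D_{11}+(1-\alpha)(\alpha^{-j}-1).$$
The number $K^D_{11}$ is a $\chi^2$-divergence, so it does not increase when $z$ is replaced by the indicator of $\{z\le1\}$. This event has probability $1/(1+\alpha)$ under $\Pr_1$ and $\alpha^j/(1+\alpha)$ under $\Pr_D$. Therefore
$$\frac{(1-\alpha^j)^2}{\alpha^j(1+\alpha-\alpha^j)}\le K^D_{11}\le\alpha^{-j}-1.$$
It follows that
$$1\le\frac{K^D_{10}}{K^D_{11}}\le1+\frac{\alpha(1-\alpha)}{1-\alpha^j}\le1+\alpha\le\Gamma_D.$$
The other ratio is below $1$ by (13).

(iii) The choice of $D$ gives $R=\alpha^{-D}\le8$ and $\Gamma_D\ge1/(2(1-\alpha))$. Let $M'$ be the $3\times3$ mechanism obtained by merging the outputs into the classes $z\le0$, $0<z<D$ and $z\ge D$. Its first and last columns are $\alpha^x/(1+\alpha)$ and $\alpha^{D-x}/(1+\alpha)$. Hence, for every $\alpha$ and every $D\ge2$,
$$|\det M'|=\frac{(1-\alpha)(1-\alpha^{D-1})(1-\alpha^D)}{(1+\alpha)^2}.$$
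For the present choice this is at least $(1-\alpha)/16$. So the entries of $(M')^{-1}$ are at most $32\Gamma_D$ in absolute value. By the Cauchy–Schwarz inequality, $\langle v,H(\theta)v\rangle\ge\|vM\|_1^2\ge\|vM'\|_1^2$ for every $\theta$ and $v$. Thus $\operatorname{tr}\Sigma(\theta)$ is at most an absolute constant times $\Gamma_D^2$, which proves the claim. ∎

**Proof of Proposition 3.** Translate both ranges so that they start at $0$, and let $\vartheta$ be the point mass at $(0,0)$. The mechanism is a Kronecker product, so $\Sigma=\Sigma_1\otimes\Sigma_2$. In factor $i$, take the trap of Proposition 2(i), with the set $B_i=\{x:x\ge2\}$ and the vector $\gamma^{(i)}$. Put $B=B_1\times B_2$. Then $(\Sigma_{BB})^{-1}$ is a Kronecker product of nonnegative matrices, which is condition 3.

In factor $i$, let $a_i$ equal $-1$ at $x=1$ and $1$ elsewhere. Let $b_i$ equal $2\gamma^{(i)}$ on $B_i$ and $0$ elsewhere. Then $a_i-b_i=\mathbf 1-2\gamma^{(i)}$. The vector $\Sigma_i\mathbf 1$ is the point mass at $0$, and $\Sigma_i\gamma^{(i)}$ vanishes on $B_i$. So $\Sigma_ia_i$ and $\Sigma_ib_i$ agree on $B_i$. Define
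$$\gamma=\tfrac12\,(\mathbf 1-a_1\otimes a_2+b_1\otimes b_2).$$
Since $\Sigma\mathbf 1=\vartheta$, the vector $\Sigma\gamma$ vanishes on $B$, which is condition 2.

Outside $B$ we have $b_1\otimes b_2=0$, so $\gamma$ takes values in $\{0,1\}$ there, and $\gamma_{(0,0)}=0$. On $B$ we have $a_1\otimes a_2=1$, so
$$\gamma=2\,\gamma^{(1)}\otimes\gamma^{(2)}\ge2(1+\alpha)^2.$$
This is condition 1. ∎
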